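# Minimax multilinear principal component analysis under outliers of any size and shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust multilinear principal component analysis (MPCA) has been designed for outlying cells and outlying tensors, but tensor data also fail in fibers, slices and patches. We determine the best achievable accuracy at all of these scales. Consider $M$ observations from a well-conditioned separable tensor elliptical distribution with $p$ cells, largest mode dimension $P$ and eigengap $\Delta$. Partition the cells into blocks of size $b$, and let an adversary replace blocks covering a small fraction $\varepsilon$ of each slice of the sample. We prove that the minimax operator-norm error of the joint multilinear projector has order
$$
\min\Big\{1,\ \frac1\Delta\Big(\frac{P}{\sqrt{Mp}}+\varepsilon\sqrt{\frac Pb}\Big)\Big\}
$$
for every $b$ and every shape of the blocks, with no logarithmic factor. When several overlapping kinds of blocks are contaminated, at most one of them much smaller than $P$, their costs add. One estimator attains this rate without knowing the contamination fractions, the center or the radial law, and without moment conditions. At a small fixed contamination fraction, consistency is therefore governed by whether $b/P$ diverges. The estimator is a statistical benchmark and is not computationally efficient.

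## 1 Introduction

MPCA compresses a sample of tensors by projecting each mode onto a low-dimensional loading space (Lu et al. 2008). Its quadratic criterion is sensitive to outliers, and several robust versions have been proposed. Inoue et al. (2009) treated casewise and cellwise outliers separately, and Hirari et al. (2026) treated them jointly. Yang et al. (2026) introduced spatial-sign-based MPCA (SMPCA) and showed that it identifies the loading spaces of a separable tensor elliptical model. Their error bounds concern uncontaminated samples with $p/M\to0$, and their evidence on contamination is numerical. This leaves open how much contamination MPCA can withstand.

For tensors, the question is not exhausted by cells and cases. A faulty channel spoils a fiber, a lost frame spoils a slice, and an occlusion spoils a patch. These failures can overlap, and every observation may contain some of them.

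Existing theory covers neighboring problems. Franks et al. (2026) and He and Cheng (2026) analyzed tensor normal maximum likelihood without outliers. For vectors, Chen et al. (2018) found the rate $\sqrt{p/M}+\varepsilon$ for scatter estimation under casewise contamination. In the cellwise setting of Alqallaf et al. (2009), Loh and Tan (2018) bounded entrywise covariance errors, and Lounici and Pacreau (2023) bounded operator-norm errors under independent erroneous cells. Liu et al. (2021) studied means under adversarial coordinate corruption. Anandkumar et al. (2016) and Shen and Xia (2023) recovered a single low-rank tensor from block-sparse and entrywise corruption, respectively.

The closest precedent for a dependence on block size is learning from untrusted batches, where independent batches of size $b$ lead to error $\varepsilon/\sqrt b$ (Qiao and Valiant 2018). Acharya et al. (2022) obtained a similar rate, up to logarithms, for the density of a random graph with corrupted nodes. In both problems the target is a mean that each block estimates on its own. A loading space is instead determined by dependence between cells, which may lie in different blocks. The blocks are thus dependent, and a single block may say nothing about the target.

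We make three contributions.

(i) We construct an estimator that resists several overlapping block types at once. It removes the radial variable without using the Frobenius norm of an observation.

(ii) We prove that its error is at most a constant times $\Delta^{-1}\{P/\sqrt{Mp}+\sum_j\varepsilon_j\sqrt{P/b_j}\}$, for every $M\ge2$.

(iii) We prove a matching lower bound for every choice of the partitions. The cost of an outlier thus depends on its size and not on its shape. SMPCA, in contrast, can be defeated by one cell per tensor.

Section 2 gives the model, Section 3 the estimator and Section 4 the main results. Section 5 discusses limitations. The appendices contain auxiliary results and all proofs.

## 2 Preliminaries

Tensors have dimensions $P_1\times\cdots\times P_N$, with $P_n\ge2$. Put $p=\prod_nP_n$ and $P=\max_nP_n$. The elements of $\mathcal I=\prod_n\{1,\dots,P_n\}$ are called cells. We identify a tensor with its vectorization and its unfoldings. The Euclidean norm of an array is $\|\cdot\|$, the spectral norm is $\|\cdot\|_{\rm op}$, and $x_V$ is the restriction of $x$ to $V\subseteq\mathcal I$.

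### 2.1 Separable tensor elliptical distributions

As in Yang et al. (2026), the clean observations are independent and identically distributed, with
$$
\operatorname{vec}(\mathcal X_m)=\mu+R_m\Sigma^{1/2}u_m,\qquad \Sigma=\Sigma_N\otimes\cdots\otimes\Sigma_1,\qquad \operatorname{tr}\Sigma_n=P_n. \tag{1}
$$
Here $u_m$ is uniform on the unit sphere and independent of $R_m>0$. The center $\mu$ and the law of $R_m$ are arbitrary.

Let $\mathfrak S$ be the set of such $\Sigma$ with condition number at most $\kappa_0$. Their spectra lie in $[\kappa_0^{-1},\kappa_0]$. Taking partial traces and telescoping the Kronecker product gives
$$
\max_n\|\Sigma_n'-\Sigma_n\|_{\rm op}\le\|\Sigma'-\Sigma\|_{\rm op}\le N\kappa_0^2\max_n\|\Sigma_n'-\Sigma_n\|_{\rm op}. \tag{2}
$$

Fix ranks $1\le K_n<P_n$. Let $\mathfrak S_\Delta$ consist of those $\Sigma\in\mathfrak S$ with $\lambda_{K_n}(\Sigma_n)-\lambda_{K_n+1}(\Sigma_n)\ge\Delta$ for all $n$. The target is $\Pi^\star=\mathbf P_N^\star\otimes\cdots\otimes\mathbf P_1^\star$, where $\mathbf P_n^\star$ projects onto the $K_n$ leading eigenvectors of $\Sigma_n$.

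### 2.2 Block contamination

Let $\mathfrak B_0,\dots,\mathfrak B_J$ be known partitions of $\mathcal I$. Each block of $\mathfrak B_j$ has between $b_j$ and $2b_j$ cells. Blocks need not be rectangular or connected, and the partitions need not be nested. A *set of type $j$* is a union of sets $\{m\}\times B$ with $B\in\mathfrak B_j$. A *pooled slice* is a set $\{(m,\mathbf i):1\le m\le M,\ i_n=a\}$ for fixed $n$ and $a$.

The adversary sees the parameters and the clean sample, and may randomize. For each $j$ it chooses a set $O_j$ of type $j$ that contains at most a fraction $\varepsilon_j$ of every pooled slice. It replaces the entries in $\bigcup_jO_j$ arbitrarily, and we observe the resulting tensors $\mathcal Y_1,\dots,\mathcal Y_M$.

The slice condition prevents one index of a mode from being erased throughout the sample. For the partition with a single block, it is the usual bound on the fraction of outlying cases.

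### 2.3 Spatial-sign-based MPCA

SMPCA centers the observations at their spatial median and normalizes each nonzero centered tensor to unit length. Let $\widehat\Omega$ be the second-moment matrix of these signs. The initial projectors are the leading eigenprojectors of the mode-wise partial traces of $\widehat\Omega$. Each later update maximizes $\operatorname{tr}\{\widehat\Omega(\mathbf P_N\otimes\cdots\otimes\mathbf P_1)\}$ over one projector.

## 3 Block-robust multilinear principal component analysis

We test candidate shapes along mode-wise directions. The partition $\mathfrak B_0$ may have small blocks, and the others are ordered by size. The construction uses a large integer $\Lambda$ and a large constant $A$, both fixed in Appendix A. Put
$$
\chi_j=\sqrt{P/b_j},\qquad r_0=\frac P{\sqrt{Mp}},\qquad \eta=\Lambda^{-9},\qquad\theta=\Lambda^{-10},\qquad\alpha=\frac1{8N\kappa_0^2}.
$$

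### 3.1 Centering and directional weights

We remove the center by forming $\widetilde{\mathcal Y}_m=\mathcal Y_{2m}-\mathcal Y_{2m-1}$ for $m\le\bar M=\lfloor M/2\rfloor$.

Fix a mode $n$ and a unit vector $v\in\mathbb R^{P_n}$. Put $q=p/P_n$ and $L=\bar Mq$, and index cells by their position $(i,c)$ in the $P_n\times q$ unfolding. For $U\subseteq\mathcal I$, define
$$
w(U)=\sum_{(i,c)\in U}(v_i^2+P_n^{-1}).
$$
Thus $w(\mathcal I)=2q$ and $|U|\le P_nw(U)$. For a set $U$ of sample cells with sections $U_1,\dots,U_{\bar M}$, put $\bar w(U)=L^{-1}\sum_mw(U_m)$. We call a set of deleted cells a *mask*.

### 3.2 A scale-free statistic for small blocks

The directional scatter of a tensor $x$ is $\|x^Tv\|^2=\max_g\{2\langle g,x^Tv\rangle-\|g\|^2\}$. We bound the contribution of each small block to the linear term. For $B\in\mathfrak B_0$, let $\pi_B=\Lambda^5\chi_0w(B)$ and define
$$
\xi_B(x)=\sum_{(i,c)\in B\setminus U}v_ig_cx_{ic},\qquad H(g,x;U)=\sum_{B\in\mathfrak B_0}\pi_B\tanh\{\xi_B(x)/\pi_B\}.
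$$
The scale of $x$ is measured by
$$
S(x;U)=p^{-1}\sum_{e\notin U}\min(x_e^2,8/\eta).
$$
For $t>0$ and $g$ in the grid $\mathcal G=(\Lambda^{-1}\mathbb Z\cap[-\Lambda,\Lambda])^q$, put
$$
\varphi_{g,t}(x;U)=\min\{2H(g,tx;U)-\|g\|^2,\ \Lambda q\}-\Lambda^3q\,|S(tx;U)-1|.
$$
Define
$$
f(x;U)=\sup_{t>0}\max_{g\in\mathcal G}\varphi_{g,t}(x;U)\quad\text{if }w(U)\le\eta q, \tag{3}
$$
and $f(x;U)=0$ otherwise. Like a spatial sign, $f$ is invariant under positive rescaling of $x$.

### 3.3 Nested deletion of large blocks

Fix a candidate $\Sigma\in\mathfrak S$ and a scale $r>0$. Put $\rho_j=A\chi_j+3r$, and let $[z]_\rho$ be $z$ clipped to $[-\rho,\rho]$. For a sample $x=(x_1,\dots,x_{\bar M})$ and a union $U$ of sets of types $1,\dots,J$, define recursively
$$
\begin{aligned}
T_0^\Sigma(x;U)&=T_0(x;U)=L^{-1}\sum_mf(x_m;U_m),\\
F_j^\Sigma(x;U)&=T_j^\Sigma(x;U)-c_j^\Sigma(U),\\
T_j^\Sigma(x;U)&=\min_D\max_{D'}\Big\{\big[F_{j-1}^\Sigma(x;U\cup D\cup D')\big]_{\rho_j}+\frac{4\rho_j}\theta\{\bar w(D)-\bar w(D')\}\Big\}.
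\end{aligned} \tag{4}
$$
In the last line $1\le j\le J$, and $D,D'$ range over sets of type $j$. The constant $c_j^\Sigma(U)$ is the expectation of $T_j^\Sigma(\cdot\,;U)$ for independent $N(0,\Sigma)$ observations.

At each level, two players pay to delete blocks, one to lower the statistic and one to raise it. For a sum of block contributions, such a game clips each term, as in Huber's (1965) robust test. The construction is also related to the Lipschitz extensions used in node privacy (Kasiviswanathan et al. 2013). Recentering at every level and for every mask keeps the bias created by smaller blocks out of the treatment of larger ones.

### 3.4 Estimation of the loading spaces

Let $\mathcal N_n$ be a $1/4$-net of the unit sphere of $\mathbb R^{P_n}$ with at most $9^{P_n}$ points. Let $\mathcal R=\{2^kr_0:k\ge0\}$. The selection below follows the ideas of estimation by testing (Birgé 2006) and adaptation over scales (Lepski 1990).

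**Algorithm 1.**

1. Take a finite $(\alpha r_0/4)$-net of $\mathfrak S$ in operator norm as the set of candidates.
2. Accept $\Sigma$ at scale $r\in\mathcal R$ if $|F_J^\Sigma(\widetilde{\mathcal Y};\emptyset)|\le\alpha r$ for all $n$ and all $v\in\mathcal N_n$.
3. Score each candidate by the smallest scale from which it is always accepted, or by $\infty$ if there is none. Let $\widehat\Sigma$ minimize this score, breaking ties in a fixed order.
4. Let $\widehat{\mathbf P}_n$ be a leading rank-$K_n$ eigenprojector of $\widehat\Sigma_n$. Return $\widehat\Pi=\widehat{\mathbf P}_N\otimes\cdots\otimes\widehat{\mathbf P}_1$.

## 4 Theoretical properties

### 4.1 Assumptions and rate

**Assumption 4.1.** For a constant $\beta\ge1$, we have $b_0\le P$ and $P/\beta\le b_1\le\cdots\le b_J$.

This only requires that at most one partition have blocks much smaller than $P$. If none does, add the partition into cells as $\mathfrak B_0$, with $\varepsilon_0=0$. The assumption covers:

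- any single partition, with any block size;
- simultaneous cellwise and casewise outliers, in any dimensions;
- cells, fibers, slices and cases together, when the mode dimensions are comparable.

Write
$$
\mathfrak r=\frac P{\sqrt{Mp}}+\sum_{j=0}^J\varepsilon_j\sqrt{\frac P{b_j}}.
$$

### 4.2 Statistical properties

**Theorem 4.2 (Error under block contamination).** There are positive constants $\Lambda,A,C,p_0,\varepsilon_*$, depending only on $(N,J,\beta,\kappa_0)$, with the following property. Suppose Assumption 4.1 holds, $M\ge2$, $p\ge p_0$ and $\sum_j\varepsilon_j\le\varepsilon_*$. For every model (1) with $\Sigma\in\mathfrak S$, every adversary and every $u\ge0$, with probability at least $1-e^{-u}$,
$$
\|\widehat\Sigma-\Sigma\|_{\rm op}\le C\Big(\mathfrak r+\sqrt{\frac{Pu}{Mp}}\Big).
$$
If $\Sigma\in\mathfrak S_\Delta$, then also $\|\widehat\Pi-\Pi^\star\|_{\rm op}\le2N\Delta^{-1}\|\widehat\Sigma-\Sigma\|_{\rm op}$.

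**Theorem 4.3 (Lower bound for every block shape).** Let the partitions be arbitrary and $\varepsilon_j\in[0,1]$. Suppose $M\ge\log^2(eP)$, $0<\Delta\le1/2$ and $(1+2\Delta)^N\le\kappa_0$. For every estimator $\widetilde\Pi$, there are a centered tensor normal distribution with $\Sigma\in\mathfrak S_\Delta$ and an adversary such that
$$
\mathbb P\{\|\widetilde\Pi-\Pi^\star\|_{\rm op}\ge c\min(1,\mathfrak r/\Delta)\}\ge1/4,
$$
where $c>0$ depends only on $N$ and $J$.

Integrating the tail bound in Theorem 4.2 gives the main conclusion.

**Corollary 4.4 (Minimax rate).** Under the conditions of both theorems,
$$
\inf_{\widetilde\Pi}\ \sup\ \mathbb E\|\widetilde\Pi-\Pi^\star\|_{\rm op}\asymp\min\Big\{1,\ \frac1\Delta\Big(\frac P{\sqrt{Mp}}+\sum_{j=0}^J\varepsilon_j\sqrt{\frac P{b_j}}\Big)\Big\}.
$$
The supremum is over $\Sigma\in\mathfrak S_\Delta$, centers, radial laws and adversaries.

When all $P_n=P$, the contributions to $\mathfrak r$ are as follows.

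| Outlying unit | Size | Contribution |
|---|---|---|
| Cell | $1$ | $\varepsilon\sqrt P$ |
| $s\times s$ patch | $s^2$ | $\varepsilon\sqrt P/s$ |
| Fiber | $P$ | $\varepsilon$ |
| Two-dimensional slice | $P^2$ | $\varepsilon/\sqrt P$ |
| Whole tensor | $P^N$ | $\varepsilon P^{(1-N)/2}$ |

Under the conditions of Corollary 4.4, fix $\Delta$ and one block type with a fixed $\varepsilon\in(0,\varepsilon_*]$. Uniformly consistent estimation is then possible if and only if $Mp/P^2\to\infty$ and $b/P\to\infty$. The critical outlier has as many cells as a longest fiber. For $P\times P$ images divided into square patches, the critical side length is $\sqrt P$.

### 4.3 Comparison with SMPCA

**Proposition 4.5 (Effect of one cell per tensor).** Let $M\ge2$ and $K=\prod_nK_n$. In any sample, one cell of each tensor can be replaced so that the SMPCA initialization and all its iterates satisfy
$$
\|\widehat\Pi_{\rm SMPCA}-\Pi^\star\|_{\rm op}\ge1-\frac Kp-\frac{N+1}{M-1}.
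$$

This is an instance of the known cellwise fragility of orthogonally equivariant procedures (Raymaekers and Rousseeuw 2023). The contamination used has level $\varepsilon_0=P/p$. If all $P_n=P$, it contributes only $P^{3/2-N}$ to $\mathfrak r$, which tends to zero for $N\ge2$.

## 5 Discussion

Cellwise and casewise contamination are the endpoints of one law, under which outliers occupying $b$ cells cost $\varepsilon\sqrt{P/b}$. Within the scope of Corollary 4.4, the shape of the blocks, overlap between types, heavy radial tails and an unknown center affect only the constant.

The result has several limitations. Algorithm 1 uses exhaustive search, and we make no claim about polynomial-time procedures. The constant $\varepsilon_*$ is small and has not been optimized. The partitions and the condition-number bound are taken as known. With two or more partitions whose blocks are much smaller than $P$, the lower bound holds but we have not proved a matching upper bound. Finally, the largest mode governs the joint projector, and the loading space of a much smaller mode may admit a faster rate.

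## Appendix A Auxiliary results

Constants $C,c$ depend only on $(N,J,\beta,\kappa_0)$. Constants $C_\Lambda,c_\Lambda$ may also depend on $\Lambda$. We first take $\Lambda$ large, and then take $p_0$ large in terms of $\Lambda$. The pair $(n,v)$ is fixed, and all bounds are uniform in it.

### A.1 Gaussian maximal inequalities

**Lemma A.1.**

(a) Let $W_1,\dots,W_k$ be centered Gaussian vectors whose covariances have trace at most $\tau$ and spectral norm at most $\sigma^2$. Then $\mathbb E\max_l\|W_l\|^2\le2\tau+4\sigma^2\log k$. The maximum exceeds this bound by more than $4\sigma^2u$ with probability at most $e^{-u}$.

(b) Let $Z$ be standard Gaussian, and let $h_1,\dots,h_k$ be smooth odd functions with polynomially bounded gradients. Then
$$
\mathbb E\max_l|h_l(Z)|\le\frac\pi2\sqrt{2\log(2k)}\ \mathbb E\max_l\|\nabla h_l(Z)\|.
$$

*Proof.* Diagonalization gives $\mathbb E\exp\{\|W_l\|^2/(4\sigma^2)\}\le\exp\{\tau/(2\sigma^2)\}$. Jensen's and Markov's inequalities yield (a).

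Part (b) is the Maurey–Pisier argument (Pisier 1986). Each $h_l(Z)$ is centered, so the left side is at most $\mathbb E\max_l|h_l(Z)-h_l(Z')|$ for an independent copy $Z'$. Integrate the derivative along $Z\sin\phi+Z'\cos\phi$ for $0\le\phi\le\pi/2$. Position and velocity on this path are independent standard Gaussians. Conditioning on the position and using the Gaussian maximal inequality gives (b). ∎

We also use the following count. A set with at most $k$ elements has at most $(e/\eta)^{\eta k}$ subsets of size at most $\eta k$.

Let $\mathcal U$ be the family of masks $U\subseteq\mathcal I$ that are unions of blocks from $\mathfrak B_1,\dots,\mathfrak B_J$ and satisfy $w(U)\le\eta q$. Such a mask has at most $\eta p$ cells, so it contains at most $\eta p/b_j$ blocks of $\mathfrak B_j$. Since $p/b_j\le\beta q$,
$$
\log|\mathcal U|\le J\beta q\,\eta\log(e/\eta)\le Cq\Lambda^{-8},\qquad\log(2|\mathcal G||\mathcal U|)\le C\Lambda q. \tag{5}
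$$

### A.2 The statistic of one tensor

Let $\operatorname{med}(x)$ be the $\lceil p/2\rceil$th smallest of the $|x_e|$. Put $\mathcal M=\{x:\operatorname{med}(x)>0\}$ and $\bar t(x)=\sqrt{8/\eta}/\operatorname{med}(x)$. Let $\mathcal E$ be the set of $x\in\mathcal M$ such that
$$
\big|\|x\|^2/p-1\big|\le\Lambda^{-2},\qquad\|x_V\|^2\le\Lambda^{-8}p\quad\text{whenever }|V|\le2\eta p.
$$

**Lemma A.2.** Let $U\in\mathcal U$.

(a) For $x\in\mathcal M$, the supremum in (3) is attained, $0\le f(x;U)\le\Lambda q$, and every maximizer has $t\le\bar t(x)$. For $x\in\mathcal E$, every maximizer has $|t-1|\le9\Lambda^{-2}$.

(b) The function $\varphi_{g,t}(\cdot\,;U)$ is $C_\Lambda t\sqrt q$-Lipschitz. Hence $f(\cdot\,;U)$ is locally Lipschitz on $\mathcal M$, and its restriction to $\mathcal E$ is $C_\Lambda\sqrt q$-Lipschitz.

(c) Let $X$ be centered Gaussian, with covariance of trace $p$ and spectrum in $[\kappa_0^{-1},\kappa_0]$. Then $\mathbb P(X\notin\mathcal E)\le3e^{-\eta p}$ and $\mathbb P\{\operatorname{med}(X)\le u\}\le(Cpu)^5$.

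*Proof.* (a) The map $t\mapsto S(tx;U)$ is continuous, nondecreasing and zero at zero. At $\bar t(x)$ it is at least $(1/2-\eta)8/\eta>2$. Some $t$ therefore has $S(tx;U)=1$, and with $g=0$ it gives $\varphi_{g,t}=0$. Since the first term of $\varphi_{g,t}$ is at most $\Lambda q$, only the compact set of $t$ with $|S(tx;U)-1|\le\Lambda^{-2}$ matters. This proves the first assertion.

For $x\in\mathcal E$ and $t\le2$, the set
$$
V_t=U\cup\{e:t^2x_e^2\ge8/\eta\} \tag{6}
$$
has at most $2\eta p$ cells. Thus $|S(tx;U)-t^2|\le8\Lambda^{-2}$. By monotonicity a maximizer has $t\le2$, and then $|t-1|\le|t^2-1|\le9\Lambda^{-2}$.

(b) The function $H(g,\cdot\,;U)$ is $\|g\|$-Lipschitz, and $S(\cdot\,;U)$ is $2\sqrt{8/(\eta p)}$-Lipschitz. Use $\|g\|\le\Lambda\sqrt q$, $q\le p$ and part (a).

(c) By Bernstein's inequality, the norm condition fails with probability at most $2e^{-cp/\Lambda^4}\le2e^{-\eta p}$. By Lemma A.1(a), with probability at least $1-e^{-\eta p}$,
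$$
\max_{|V|\le2\eta p}\|X_V\|^2\le Cp\,\eta\log(e/\eta)\le\Lambda^{-8}p.
$$
Finally, $\operatorname{med}(X)\le u$ forces five coordinates into $[-u,u]$, and any five coordinates have a joint density bounded by $C$. ∎

Now fix distinct $\Sigma,\Sigma'\in\mathfrak S$ and put
$$
\delta=\|\Sigma'-\Sigma\|_{\rm op},\qquad\ell=v^T(\Sigma_n'-\Sigma_n)v.
$$
By (2), $|\ell|\le\delta$. For a standard Gaussian $Z\in\mathbb R^p$ and $0\le s\le1$, let
$$
X_s=\{(1-s)\Sigma+s\Sigma'\}^{1/2}Z,\qquad\dot X_s=\delta^{-1}\,dX_s/ds.
$$
A dot will always mean $\delta^{-1}d/ds$. Both $X_s$ and $\dot X_s$ are images of $Z$ under matrices of norm at most $\sqrt{\kappa_0}$. For $\dot X_s$, this follows from the Lyapunov equation for the derivative of a matrix square root. Lemma A.2(c) applies to every $X_s$.

We omit $s$ when it is fixed. Write $y=X^Tv$, and let $y_U$ be the same vector after the cells in $U$ are set to zero.

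**Lemma A.3 (Uniform linearization).** Let $\mathsf R$ be the supremum, over $t\in[1/2,2]$, $g\in\mathcal G$ and $U\in\mathcal U$, of
$$
|H(g,tX;U)-\langle g,ty_U\rangle|+|\dot H(g,tX;U)-\langle g,t\dot y_U\rangle|.
$$
Then $\mathbb E\mathsf R\le Cq\Lambda^{-2}$.

*Proof.* Each of the two differences equals $-th_t$, where
$$
h_t=\sum_B\psi\{t\xi_B(X)/\pi_B\}\,\xi_B(W).
$$
For the first, $W=X$ and $\psi(z)=1-\tanh(z)/z$. For the second, $W=\dot X$ and $\psi(z)=\tanh^2z$. In both cases $\psi$ is smooth and even, vanishes at zero and has a bounded derivative. The function $z\psi'(z)$ has the same properties, so $t\,\partial_th_t$ has the same form as $h_t$. Since
$$
\sup_{1/2\le t\le2}|h_t|\le|h_1|+\int_{1/2}^2|t\,\partial_th_t|\,\frac{dt}t,
$$
it suffices to bound $\mathbb E\max_{g,U}|h_t|$ for fixed $t$ and any such $\psi$.

The function $h_t$ is odd in $Z$. The linear forms $\xi_B$ have disjoint supports and squared norms at most $\Lambda^2w(B)$. Also $\chi_0^2w(B)\ge\max\{1,w(B)\}$, because $b_0\le P$ and $w(B)\ge b_0/P$. Using $|\psi(z)|\le C|z|$ and $|\psi'|\le C$, we obtain
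$$
\|\nabla_Zh_t\|^2\le C\Lambda^2\sum_B\frac{w(B)}{\pi_B^2}\{\xi_B(X)^2+\xi_B(W)^2\}\le C\Lambda^{-8}\sum_B\frac{\xi_B(X)^2+\xi_B(W)^2}{1+w(B)}.
$$
For either choice of $W$, the Gaussian vector $(\xi_B(W)/\sqrt{1+w(B)})_B$ has covariance of norm at most $\kappa_0\Lambda^2$ and trace at most $2\kappa_0\Lambda^2q$. Lemma A.1(a) and (5) give $\mathbb E\max_{g,U}\|\nabla_Zh_t\|^2\le Cq\Lambda^{-5}$. Lemma A.1(b) and (5) then give $\mathbb E\max_{g,U}|h_t|\le Cq\Lambda^{-2}$. ∎

The next lemma shows that $f$ responds to a change of shape almost exactly as the directional scatter does. Its error is proportional to $\delta$, however small $\delta$ is.

**Lemma A.4 (Response to a change of shape).**
$$
\mathbb E\max_{U\in\mathcal U}\big|f(X_1;U)-f(X_0;U)-(\|X_1^Tv\|^2-\|X_0^Tv\|^2)\big|\le Cq\delta\Lambda^{-1/2}.
$$

*Proof.* The path $s\mapsto X_s$ is $C\|Z\|$-Lipschitz. Apply Lemma A.2(c) on a grid of mesh $1/k$. The probability that the path leaves $\mathcal M$ is at most $\mathbb P(\|Z\|>\sqrt k)+(k+1)(Cp/\sqrt k)^5$, which tends to zero as $k\to\infty$. Thus $s\mapsto f(X_s;U)$ is almost surely absolutely continuous. By Fubini's theorem, it suffices to prove that for almost every $s$,
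$$
\mathbb E\max_{U\in\mathcal U}|\dot f(X;U)-2\langle y,\dot y\rangle|\le Cq\Lambda^{-1/2}. \tag{7}
$$

*The event $X\notin\mathcal E$.* Lemma A.2 gives $|\dot f|\le C_\Lambda\sqrt q\,\bar t(X)\|\dot X\|$ and $\mathbb E\bar t(X)^4\le C_\Lambda p^5$. By Hölder's inequality, this event contributes at most $C_\Lambda p^3e^{-\eta p/2}$ to (7). That is at most $\Lambda^{-1}$ for $p\ge p_0$.

*The maximizer on $\mathcal E$.* For each $U$, choose a maximizer $(g,t)$ in which $g$ maximizes $2H(g,tX;U)-\|g\|^2$. This expression is within $2\mathsf R$ of $\|ty_U\|^2-\|g-ty_U\|^2$. Hence $\|g-ty_U\|^2\le\operatorname{dist}(ty_U,\mathcal G)^2+4\mathsf R$, and
$$
\|g-y\|\le2\|ty_U-y\|+\operatorname{dist}(y,\mathcal G)+2\sqrt{\mathsf R}.
$$
The coordinates of $y$ have variance at most $\kappa_0$, so $\mathbb E\operatorname{dist}(y,\mathcal G)^2\le Cq\Lambda^{-2}$. The vectors $y-y_U$ and $\dot y-\dot y_U$ have covariances of norm at most $\kappa_0$ and trace at most $\kappa_0\eta q$. Combining Lemma A.1(a), (5), Lemma A.3 and $|t-1|\le9\Lambda^{-2}$ gives
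$$
\mathbb E\,\mathbf 1_{\mathcal E}\max_U\{\|g-y\|^2+\|t\dot y_U-\dot y\|^2\}\le Cq\Lambda^{-2}.
$$
By Lemma A.3 and the Cauchy–Schwarz inequality,
$$
\mathbb E\,\mathbf 1_{\mathcal E}\max_U|\dot H(g,tX;U)-\langle y,\dot y\rangle|\le Cq\Lambda^{-1}. \tag{8}
$$

*The derivative on $\mathcal E$.* Hold this $(g,t)$ fixed. Along the path, $f-\varphi_{g,t}$ has a minimum at the current $s$. Thus $\dot f$ lies between the two one-sided derivatives of $\varphi_{g,t}$.

By (6), the one-sided derivatives of $S(tX;U)$ are bounded in absolute value by
$$
\mathsf S=8p^{-1}\big\{|\langle X,\dot X\rangle|+\Lambda^{-4}\sqrt p\,\|\dot X\|\big\}.
$$
The trace of the covariance is constant along the path. Therefore $\langle X,\dot X\rangle$ is centered, with variance at most $Cp$. This gives $\mathbb E\mathsf S\le C\Lambda^{-4}$ when $p\ge\Lambda^8$.

The cap $\Lambda q$ in $\varphi_{g,t}$ can be reached only on the event $\mathcal C=\{4\max_U\|y_U\|^2+2\mathsf R\ge\Lambda q\}$. Markov's inequality gives $\mathbb P(\mathcal C)\le C/\Lambda$. On $\mathcal E$ we therefore have
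$$
|\dot f-2\langle y,\dot y\rangle|\le2|\dot H-\langle y,\dot y\rangle|+2\|y\|\|\dot y\|\mathbf 1_{\mathcal C}+\Lambda^3q\,\mathsf S.
$$
Use (8) for the first term. For the second, use the Cauchy–Schwarz inequality and $\mathbb E\|y\|^2\|\dot y\|^2\le Cq^2$. This proves (7). ∎

### A.3 The nested statistic

For $0\le j\le J$, let $\mathcal W_j$ consist of the masks $U^{j+1}\cup\cdots\cup U^J$ in which $U^l$ has type $l$ and $\bar w(U^l)\le\theta$. In particular, $\mathcal W_J=\{\emptyset\}$.

**Lemma A.5 (Deterministic properties).**

(a) Restricting both moves in (4) to $\bar w(D),\bar w(D')\le\theta/2$ does not change the value. Hence, for $U\in\mathcal W_j$, the value $T_j^\Sigma(x;U)$ involves $F_{j-1}^\Sigma$ only at masks in $\mathcal W_{j-1}$.

(b) Suppose $x$ and $x'$ agree outside $V^0\cup\cdots\cup V^J$, where $V^j$ has type $j$. Then
$$
|F_J^\Sigma(x;\emptyset)-F_J^\Sigma(x';\emptyset)|\le C_\Lambda\chi_0\bar w(V^0)+\frac8\theta\sum_{j=1}^J\rho_j\bar w(V^j).
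$$

*Proof.* (a) A larger move costs more than $2\rho_j$, which is the entire range of the clipped term. It is therefore worse than the empty move, first for the inner player and then for the outer one.

(b) Changing one block $B\in\mathfrak B_0$ changes $2H$ by at most $4\pi_B$. It changes the penalty in $\varphi_{g,t}$ by at most $8\Lambda^{12}|B|/P_n\le8\Lambda^{12}w(B)$. Since $\chi_0\ge1$, changes inside $V^0$ alter $T_0(\cdot\,;U)$ by at most $C_\Lambda\chi_0\bar w(V^0)$ for every $U$.

For $j\ge1$, either player in (4) can add $V^j$ to any move at an extra cost of at most $4\rho_j\bar w(V^j)/\theta$. Hence
$$
|T_j^\Sigma(x;U)-T_j^\Sigma(x;U\cup V^j)|\le4\rho_j\bar w(V^j)/\theta.
$$
The second value does not depend on the entries in $V^j$. Changes inside $V^j$ therefore alter $T_j^\Sigma(\cdot\,;U)$ by at most twice this amount, for every $U$.

Centering, clipping, maximizing and minimizing preserve bounds that are uniform over masks, so all these bounds pass to $F_J^\Sigma$. Change the sets $V^j$ one at a time. ∎

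Let $G=(G_1,\dots,G_{\bar M})$ be independent $N(0,\Sigma)$ tensors.

**Lemma A.6 (Concentration).** For every $j$, $U$, $r$ and $z\ge0$,
$$
\mathbb P\{|F_j^\Sigma(G;U)|>z\}\le2\exp(-c_\Lambda Lz^2).
$$

*Proof.* Put $d(x,x')=\max_{U\in\mathcal U}|f(x;U)-f(x';U)|$. By (4), replacing one observation $x_m$ by $x_m'$ changes $LF_j^\Sigma$ by at most $d(x_m,x_m')$. Conditionally on the past, each Doob martingale increment of $LF_j^\Sigma(G;U)$ is thus of the form $h(G_m)-\mathbb Eh(G_m)$, with $|h(x)-h(x')|\le d(x,x')$.

By Lemma A.2, $h$ has oscillation at most $\Lambda q$ on $\mathcal M$ and is $C_\Lambda\sqrt q$-Lipschitz on $\mathcal E$. Extend $h|_{\mathcal E}$ to $\mathbb R^p$ with the same Lipschitz constant and apply Gaussian concentration. For an independent copy $G_m^*$,
$$
\mathbb P\{|h(G_m)-h(G_m^*)|>z\}\le2e^{-c_\Lambda z^2/q}+6e^{-\eta p}.
$$
The left side vanishes for $z>\Lambda q$, and otherwise $z^2/q\le\Lambda^2p$. After decreasing $c_\Lambda$, the bound is at most $8e^{-c_\Lambda z^2/q}$. Each increment is therefore conditionally sub-Gaussian with variance proxy $C_\Lambda q$. Summing the $\bar M$ increments proves the claim, because $F_j^\Sigma(G;U)$ is centered. ∎

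**Proposition A.7 (Simultaneous response to all candidates).** The constants $\Lambda$ and $A$ can be chosen so that the following holds whenever $L\ge\Lambda$. For each $r>0$, with probability at least $1-2(J+1)e^{-c_\Lambda Lr^2}$,
$$
|F_J^{\Sigma'}(G;\emptyset)+v^T(\Sigma_n'-\Sigma_n)v|\le\alpha r/2
$$
simultaneously for all $\Sigma'\in\mathfrak S$ with $\|\Sigma'-\Sigma\|_{\rm op}\le r$.

*Proof.* *Step 1: the base level.* Couple $G_m=\Sigma^{1/2}Z_m$ and $G_m'=\Sigma'^{1/2}Z_m$. The Gaussian quadratic forms $\Xi_m=\|G_m'^Tv\|^2-\|G_m^Tv\|^2$ are independent, with mean $q\ell$. Their matrices have rank at most $2q$ and norm at most $C\delta$, so their variances are at most $Cq\delta^2$.

For $U\in\mathcal W_0$, at most $J\theta\bar M/\eta=J\bar M/\Lambda$ observations have $w(U_m)>\eta q$. The sum of $|\Xi_m|$ over these observations is at most $(J\bar M/\Lambda)^{1/2}(\sum_m\Xi_m^2)^{1/2}$, whose mean is at most $CL\delta\Lambda^{-1/2}$. Lemma A.4 applies to the remaining observations. Also $\mathbb E|\sum_m\Xi_m-L\ell|\le C\delta\sqrt L$. Hence
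$$
\mathbb E\max_{U\in\mathcal W_0}|T_0(G';U)-T_0(G;U)-\ell|\le\gamma\delta,\qquad\gamma=C\Lambda^{-1/2}. \tag{9}
$$
Fix $\Lambda$ so large that $2^{J+1}\gamma\le\alpha/4$.

*Step 2: the centering constants.* Define
$$
e_j=\mathbb E\max_{U\in\mathcal W_j}|F_j^{\Sigma'}(G';U)-F_j^\Sigma(G;U)|.
$$
By (9), $|c_0^{\Sigma'}(U)-c_0^\Sigma(U)-\ell|\le\gamma\delta$ on $\mathcal W_0$, and $e_0\le2\gamma\delta$. For $j\ge1$, Lemma A.5(a) gives
$$
\mathbb E\max_{U\in\mathcal W_j}|T_j^{\Sigma'}(G';U)-T_j^\Sigma(G;U)|\le e_{j-1}.
$$
It follows that $e_j\le2e_{j-1}$ and
$$
\max_{U\in\mathcal W_j}|c_j^{\Sigma'}(U)-c_j^\Sigma(U)|\le e_{j-1}\le2^j\gamma\delta. \tag{10}
$$
These bounds on the constants are deterministic and hold for every $\Sigma'$.

*Step 3: an event that does not involve $\Sigma'$.* The block sizes increase with $j$, so
$$
\log|\mathcal W_{j-1}|\le\sum_{l\ge j}\bar Mp/b_l\le JL\chi_j^2.
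$$
Take $A^2=J/c_\Lambda$, with $c_\Lambda$ from Lemma A.6. A union bound shows that, with the stated probability,
$$
\max_{U\in\mathcal W_{j-1}}|F_{j-1}^\Sigma(G;U)|\le A\chi_j+r\quad(1\le j\le J),\qquad|F_J^\Sigma(G;\emptyset)|\le\alpha r/4. \tag{11}
$$

*Step 4: propagation through the levels.* Assume (11) and $\delta\le r$. We claim that
$$
\max_{U\in\mathcal W_j}|F_j^{\Sigma'}(G;U)-F_j^\Sigma(G;U)+\ell|\le(2^{j+1}-1)\gamma\delta. \tag{12}
$$
For $j=0$ this follows from Step 2, since $T_0$ does not depend on the candidate.

Suppose (12) holds at level $j-1$. By (11) and $|\ell|\le r$, both $F_{j-1}^\Sigma(G;\cdot)$ and $F_{j-1}^{\Sigma'}(G;\cdot)$ are bounded in absolute value by $\rho_j$ on $\mathcal W_{j-1}$. Clipping is thus inactive in both restricted games. Their payoffs, and hence their values, differ by $-\ell$ up to an error of $(2^j-1)\gamma\delta$. Adding (10) proves (12) at level $j$.

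Take $j=J$ and use the last inequality in (11). ∎

## Appendix B Proofs of the main results

### B.1 Proof of Theorem 4.2

The constants $\Lambda$ and $A$ are now fixed and are absorbed into $C,c$. We may assume $r_0^2\le1/(3\Lambda)$, since otherwise the bound follows from $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\kappa_0$. Then $L\ge Mp/(3P)\ge\Lambda$ in every mode.

The vector $R_{2m}u_{2m}-R_{2m-1}u_{2m-1}$ is spherical and almost surely nonzero. On an enlarged probability space, the clean differences therefore equal $\tau_mG_m$, where $\tau_m>0$ and the $G_m$ are independent $N(0,\Sigma)$ tensors. Dividing $\widetilde{\mathcal Y}_m$ by $\tau_m$ changes none of our statistics.

After this division, $\widetilde{\mathcal Y}$ agrees with $G$ outside sets $V^j$ of type $j$. Each pooled mode-$n$ slice contains at most $\varepsilon_jMq\le3\varepsilon_jL$ cells of $V^j$. Thus $\bar w(V^j)\le6\varepsilon_j$ for every $(n,v)$. By Lemma A.5(b), for every candidate $\Sigma'$,
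$$
|F_J^{\Sigma'}(\widetilde{\mathcal Y};\emptyset)-F_J^{\Sigma'}(G;\emptyset)|\le C\sum_j\varepsilon_j\chi_j+Cr\sum_j\varepsilon_j. \tag{13}
$$

Let $r_*$ be the smallest element of $\mathcal R$ above $C_*\{\mathfrak r+\sqrt{Pu/(Mp)}\}$. For large $C_*$ and small $\varepsilon_*$, the right side of (13) is at most $\alpha r/4$ whenever $r\ge r_*$.

Apply Proposition A.7 to all $n$, all $v\in\mathcal N_n$ and all scales $r\ge r_*$. For large $C_*$, the total failure probability is at most
$$
2(J+1)N9^P\sum_{k\ge0}\exp\{-c\,4^kC_*^2(P+u)\}\le e^{-u}.
$$
Outside this event, for all these $n,v,r$,
$$
|F_J^{\Sigma'}(\widetilde{\mathcal Y};\emptyset)+v^T(\Sigma_n'-\Sigma_n)v|\le3\alpha r/4\quad\text{whenever }\|\Sigma'-\Sigma\|_{\rm op}\le r. \tag{14}
$$

A candidate within $\alpha r_0/4$ of $\Sigma$ is therefore accepted at every scale $r\ge r_*$. By construction, so is $\widehat\Sigma$.

Suppose $\delta=\|\widehat\Sigma-\Sigma\|_{\rm op}>r_*$, and choose $r\in\mathcal R\cap[\delta,2\delta)$. Acceptance and (14) give
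$$
\max_n\max_{v\in\mathcal N_n}|v^T(\widehat\Sigma_n-\Sigma_n)v|\le7\alpha r/4<4\alpha\delta.
$$
By the net property and (2), the left side is at least $\delta/(2N\kappa_0^2)=4\alpha\delta$. This contradiction shows that $\delta\le r_*$.

Finally, the Davis–Kahan theorem gives $\|\widehat{\mathbf P}_n-\mathbf P_n^\star\|_{\rm op}\le2\|\widehat\Sigma_n-\Sigma_n\|_{\rm op}/\Delta$. Telescope the Kronecker product and use (2). ∎

### B.2 Proof of Theorem 4.3

Relabel the modes so that $P_1=P$, and put $q=p/P$. For $n\ge2$, take $\Sigma_n\propto I+2\Delta E_n$, where $E_n$ is a fixed coordinate projector of rank $K_n$. Take $\Sigma_1\propto I+2\Delta Q$, where $Q$ is an unknown projector of rank $K_1$.

After trace normalization, these shapes lie in $\mathfrak S_\Delta$. The distance between two targets is $\|Q-Q'\|_{\rm op}$. Rescaling cells by known constants does not affect the contamination model. We may therefore regard the clean data as $Mq$ independent columns with law $N(0,I+2\Delta Q)$.

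It suffices to prove the bound with $\mathfrak r$ replaced by the largest of its $J+2$ terms.

*Case 1: the largest term is $r_0$.* First suppose $K_1\le P/2$. Fix a projector $Q_0$ of rank $K_1-1$ and a unit vector $a$ orthogonal to its range. The orthogonal complement of both has dimension $d\ge P/2$. Its unit sphere contains a $1/2$-separated set with at least $\max(2,2^{d-1})$ points. For $z$ in this set, let
$$
Q_z=Q_0+(a\cos\phi+z\sin\phi)(a\cos\phi+z\sin\phi)^T,\qquad\phi=c_1\min(1,r_0/\Delta).
$$
If $K_1>P/2$, use the complements of the projectors constructed for rank $P-K_1$.

Distinct projectors are at least $\frac12\sin\phi\cos\phi$ apart in operator norm, and at most $4\phi$ apart in Frobenius norm. The Kullback–Leibler divergence between two sample laws is
$$
\frac{Mq\Delta^2}{1+2\Delta}\|Q_z-Q_{z'}\|_F^2\le16c_1^2P.
$$
For small $c_1$, Fano's inequality gives the claim when $d\ge3$. Pinsker's inequality for two hypotheses gives it when $d\le2$.

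*Case 2: the largest term is $\varepsilon_j\chi_j$.* Drop the index $j$. The inequality $\varepsilon\chi\ge r_0$ means that
$$
\varepsilon^2Mq/b\ge1. \tag{15}
$$
We couple two models so that they differ in few blocks. Such Hamming couplings are familiar from Marton (1996), and were used for coordinate corruption by Liu et al. (2021).

The vectors $\sqrt{2/P}\,(\cos(\pi i/P))_{i\le P}$ and $\sqrt{2/P}\,(\sin(\pi i/P))_{i\le P}$ are orthonormal. Let $Q$ have the first in its range and the second in its kernel. Obtain $Q'$ by rotating their plane through the angle
$$
\phi=c_1\min(1,\varepsilon\chi/\Delta).
$$
Then $\|Q-Q'\|_{\rm op}=\sin\phi$, and each row of $Q-Q'$ has norm at most $\phi\sqrt{2/P}$.

Put $\nu=\sqrt{1/2+2\Delta}-\sqrt{1/2}\le2\Delta$. A column under $Q$ can be written as
$$
2^{-1/2}z+(2^{-1/2}I+\nu Q)z',
$$
with independent standard Gaussians $z,z'$. Use the same variables $z'$ under $Q'$. Conditionally on them, both samples have independent entries of variance $1/2$. Their means differ by a centered Gaussian array $\zeta$ with $\mathbb E\zeta_e^2\le8\Delta^2\phi^2/P$.

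Couple the blocks $\{m\}\times B$ maximally and independently, conditionally on the variables $z'$. By the total variation bound for a Gaussian shift, a block differs between the samples with conditional probability at most $\|\zeta_{m,B}\|$.

Fix a pooled slice, and let $\omega_{m,B}$ be the fraction of it that lies in $\{m\}\times B$. These weights sum to one, do not depend on $m$, and are at most $\omega_*=\min\{1/M,\ 2b/(Mq)\}$. The variable
$$
W=\sum_{m,B}\omega_{m,B}\|\zeta_{m,B}\|^2
$$
has mean at most $\tau=16c_1^2\varepsilon^2$. It is the squared norm of a Gaussian vector made of $M$ independent, identically distributed parts. The covariance of this vector thus has norm at most $\tau/M$.

By Lemma A.1(a) and $M\ge\log^2(eP)$, we have $\sqrt W\le C_Nc_1\varepsilon$ with probability at least $1-1/(20NP)$, where $C_N$ depends only on $N$. On this event, the fraction of the slice covered by differing blocks has conditional mean at most $\sqrt W\le C_Nc_1\varepsilon$. Chernoff's inequality bounds the conditional probability that this fraction exceeds $\varepsilon$ by $(eC_Nc_1)^{\varepsilon/\omega_*}$. By (15),
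$$
\frac\varepsilon{\omega_*}\ge\varepsilon\sqrt{\frac{M^2q}{2b}}\ge\sqrt{M/2}\ge\frac{\log(eP)}{\sqrt2}.
$$
For small $c_1$, the Chernoff bound is at most $1/(20NP)$.

There are at most $NP$ pooled slices. The differing blocks therefore form an admissible contamination with probability at least $9/10$.

Under $Q$, the adversary draws the coupled sample and substitutes it whenever this is admissible. Under $Q'$, it does nothing. The two observed laws are within $1/10$ in total variation. Every estimator thus errs by at least $\frac12\sin\phi$ with probability at least $9/20$ under one of them. ∎

### B.3 Proof of Proposition 4.5

Since $\operatorname{tr}\Pi^\star=K$, some coordinate vector $a$ satisfies $a^T\Pi^\star a\le K/p$. Replace the corresponding cell of the $m$th tensor by $mt$, and let $t\to\infty$.

Every spatial median lies in the convex hull of the data, so all other centered coordinates stay bounded. In the chosen cell, all but at most one of the centered observations have magnitude at least $t/2$. Hence
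$$
\widehat\Omega=(1-M^{-1})aa^T+M^{-1}ss^T+o(1),
$$
where $s$ may depend on $t$ and $\|s\|\le1$.

In each mode, some rank-$K_n$ projector retains the corresponding factor of $a$. The initial projector therefore discards at most $1/M+o(1)$ of the partial trace. The matrix $I-\mathbf P_N\otimes\cdots\otimes\mathbf P_1$ is dominated by the sum of the $N$ operators $I-\mathbf P_n$, each acting on its own mode. Thus
$$
\operatorname{tr}\{\widehat\Omega(I-\widehat\Pi_{\rm SMPCA})\}\le N/M+o(1)
$$
at initialization, and no update increases the left side.

It follows that $a^T\widehat\Pi_{\rm SMPCA}\,a\ge1-N/(M-1)-o(1)$, uniformly over the iterates. Subtract $a^T\Pi^\star a$ and take $t$ large. ∎
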